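# Minima Selection Without a Limit: A Polynomial Loss with Nearly Isotropic Analytic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preference of a stochastic optimizer among minimizers is often described by the small-stepsize limit of the stationary law of its diffusion approximation. For isotropic noise and a coercive polynomial loss, this limit always exists. We show that arbitrarily weak anisotropy can destroy it. For every $\delta\in(0,1/2)$ we construct a polynomial loss on $\mathbb R^3$ and a state-dependent noise covariance, with rational entries and uniformly within $\delta$ of the identity, for which the stationary mass near a nondegenerate global minimizer has lower limit at most $\delta$ and upper limit at least $1-\delta$. The loss has five critical points. Only one is degenerate, a local minimizer whose own mass tends to zero. Optimal escape paths from that point spiral according to rock–paper–scissors replicator dynamics, which makes the WKB prefactor oscillate in the logarithm of the stepsize. The example extends to manifolds of minimizers. It shows that, without the single-valley hypothesis of Li, Shen, Hsieh, and He, even the existence of a selected distribution can fail. For constant noise we prove oscillation of the prefactor only.

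## 1 Introduction

When a loss has several minimizers, the noise of stochastic gradient descent (SGD) influences which of them is found. A standard model of this effect is the diffusion

$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\varepsilon D(X_t)}\,dW_t, \tag{1}$$

where $\varepsilon$ is the stepsize and $D$ describes the covariance of the gradient noise. The invariant measure $\mu^\varepsilon$, with density $p^\varepsilon$, records the long-run preferences of the dynamics. Its weak limit as $\varepsilon\to0$ is the selected distribution.

X. Li, Shen, Hsieh, and He (hereafter LSHH) compute this limit for a single valley, meaning that the critical points of $f$ form one compact connected manifold $\mathcal M$ of minimizers. They assume that $p^\varepsilon\propto c^\varepsilon e^{-V/\varepsilon}$ near $\mathcal M$, where $V$ is the quasi-potential and $c^\varepsilon\to c_0$. Writing $\nabla_\perp^2$ for the normal Hessian, they obtain

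$$d\mu_0\propto c_0\,\det(\nabla^2_\perp V)^{-1/2}\,d\mathcal M \tag{2}$$

and an elliptic equation for $c_0$ on $\mathcal M$.

For Langevin dynamics, $D=I$, the existence of a limit needs no such hypothesis. If $f$ is a coercive polynomial, then $\mu^\varepsilon$ converges however many critical points there are and however degenerate they are. One might therefore expect that, for general analytic $D$, removing the single-valley hypothesis only complicates formula (2). We show that the limit itself can disappear.

We prove three results.

1. There are a polynomial loss on $\mathbb R^3$ and a rational, state-dependent $D$ arbitrarily close to $I$ such that nearly all the mass of $\mu^\varepsilon$ moves back and forth between two nondegenerate global minimizers as $\varepsilon\to0$. No WKB ansatz is assumed.
2. Non-convergence also occurs when $\mathcal M$ is a sphere, or two spheres, of any positive dimension. These examples satisfy the nondegeneracy, coercivity and noise hypotheses of LSHH, but have further local minima.
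3. For an explicit quartic loss with constant diagonal noise, the quasi-potential is a polynomial, yet no normalization makes the WKB prefactor converge to a positive function.

To our knowledge, the first result is the first example of a gradient diffusion with real-analytic, uniformly elliptic coefficients and tight invariant measures that has no small-noise limit.

### 1.1 Related work

**Existence of the limit.** Hwang (1980) treats Gibbs measures with nondegenerate manifolds of minima. For analytic losses, resolution of singularities gives Laplace asymptotics of the form $C\varepsilon^\lambda\log^m(1/\varepsilon)$, and hence convergence (Watanabe 2009). Wang and Zhu (2026) use these asymptotics to determine selection under annealing. For non-reversible dynamics, large deviations give only the exponential scale (Freidlin and Wentzell 2012; Azizian et al. 2024). Z. Li, T. Wang, and Arora (2022) describe the motion along one manifold of minimizers.

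**Non-Gibbsian prefactors.** The prefactor near a nondegenerate equilibrium is studied by Sheu (1986), Bouchet and Reygner (2016), and Le Peutrec, Michel, and Nectoux (2025). The closest positive result is stated in Nectoux (2026, Theorem 2.1): for a double well with smooth quasi-potential and nondegenerate critical points, the prefactor converges and its values match across the saddle. Our proof uses the same matching principle, up to constants, with a saddle test function of the kind used by Bovier et al. (2004).

**Known oscillations.** Zero-temperature Gibbs measures can fail to converge for non-analytic potentials with structure at infinitely many scales (van Enter and Ruszel 2007; Coronel and Rivera-Letelier 2015). Exit laws and escape rates can oscillate in $\log\varepsilon$ when the drift has an unstable periodic orbit (Day 1996; Maier and Stein 1996). The idea that a spiral converts $\log\varepsilon$ into a phase comes from this second line of work. A gradient drift has no periodic orbit, so we need a different source of rotation.

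## 2 Setup and the WKB Equations

This section recalls the hypotheses under examination and fixes coordinates for the construction.

### 2.1 The Single-Valley Hypotheses

Besides the WKB ansatz, LSHH assume the following.

- **(H1)** The critical set of $f$ equals $\arg\min f$ and is a compact connected manifold $\mathcal M\subset\mathbb R^d$ of dimension $0<n<d$.
- **(H2)** The loss is $C^4$ and coercive, and its Hessian is positive definite in the directions normal to $\mathcal M=\arg\min f$.
- **(H3)** The matrix $D$ is $C^2$ and uniformly positive definite. For small $\varepsilon$ the diffusion is well posed with unique, tight invariant measures. The quasi-potential from $\mathcal M$ is $C^4$ near $\mathcal M$.

*Remark* 2.1. If $\mathcal M$ has no boundary, (H1) has to be relaxed in some way. Follow the gradient flow to a small sublevel set and then project onto $\mathcal M$. Under (H1) and (H2) this retracts $\mathbb R^d$ onto $\mathcal M$, which is impossible because a closed manifold of positive dimension is not contractible. Criscitiello, Rebjock, and Boumal (2025) use this obstruction for Polyak–Łojasiewicz functions. It forces further critical points, though not further local minima.

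### 2.2 An Exact Equation for the Prefactor

For a constant positive diagonal matrix $S$, we work with the generator

$$Lu=-\langle S\nabla f,\nabla u\rangle+\varepsilon A:\nabla^2u .$$

In the variable $S^{-1/2}x$, this is the generator of (1) with $D=S^{-1/2}AS^{-1/2}$. Thus $A=S$ is the Langevin case.

Suppose that a smooth function $V$ solves the Hamilton–Jacobi equation

$$\langle S\nabla f,\nabla V\rangle=\langle A\nabla V,\nabla V\rangle \qquad\text{on }\mathbb R^3. \tag{3}$$

Define the characteristic field and the transport coefficient by

$$b=2A\nabla V-S\nabla f,\qquad F=A:\nabla^2V-S:\nabla^2f+2\langle\operatorname{div}A,\nabla V\rangle .$$

Then $\langle b,\nabla V\rangle=|\nabla V|_A^2$, where $|u|_A^2=\langle Au,u\rangle$. We *define* $c^\varepsilon=p^\varepsilon e^{V/\varepsilon}$. As in LSHH (Lemma B.1), the stationary Fokker–Planck equation becomes

$$\tilde Lc^\varepsilon=F_\varepsilon c^\varepsilon, \tag{4}$$

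where

$$\tilde L=\varepsilon A:\nabla^2+\langle2\varepsilon\operatorname{div}A-b,\nabla\rangle,\qquad F_\varepsilon=F-\varepsilon\sum_{i,j}\partial_{ij}A_{ij}.$$

Completing the square shows that the action of a path $\varphi$ from $y$ to $x$ is

$$\tfrac14\int|\dot\varphi+S\nabla f|_{A^{-1}}^2=V(x)-V(y)+\tfrac14\int|\dot\varphi-b|_{A^{-1}}^2 . \tag{5}$$

Near an isolated minimizer of $V$ that attracts the flow of $-b$, the quasi-potential from that point is therefore $V$ up to a constant. The orbits of $b$ are the optimal escape paths.

## 3 A Stationary Law Without a Limit

We state the results and then describe the construction. Appendices A and B contain the proofs.

### 3.1 Main Results

**Theorem 3.1** (No limiting distribution). *Let $\delta\in(0,1/2)$. There are a coercive polynomial $f$ of degree 30 on $\mathbb R^3$ and a symmetric matrix $D$ of rational functions without real poles, with $\sup_x\|D(x)-I\|\le\delta$, such that the following hold.*

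1. *The loss has exactly five critical points: nondegenerate local minimizers $m_\pm$, nondegenerate saddles $z_\pm$, and a degenerate local minimizer at the origin. At the first four, $D-I$ vanishes to order four.*
2. *For small $\varepsilon$, (1) has a unique invariant probability measure $\mu^\varepsilon$. Its mass outside any neighborhood of $\{m_+,m_-\}$ tends to zero.*
3. *For every sufficiently small ball $U_+$ centered at $m_+$,*
$$\liminf_{\varepsilon\to0}\mu^\varepsilon(U_+)\le\delta,\qquad \limsup_{\varepsilon\to0}\mu^\varepsilon(U_+)\ge1-\delta .$$

*One can arrange either $\arg\min f=\{m_+,m_-\}$ or $\arg\min f=\{m_+\}$.*

At both $m_+$ and $m_-$, the noise agrees with Langevin noise to high order. Nothing in the local data at these points reveals the oscillation.

**Corollary 3.1** (Manifolds of minimizers). *For every $n\ge1$ and $\delta\in(0,1/2)$, there are a polynomial loss on $\mathbb R^{n+4}$ and a rational $D$ with $\sup\|D-I\|\le\delta$ that satisfy (H2) and (H3), and for which $\mu^\varepsilon$ has no weak limit. Either of the following can be arranged.*

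1. *The set $\mathcal M$ consists of two disjoint $n$-spheres, $\mu^\varepsilon$ concentrates on $\mathcal M$, and the WKB ansatz fails.*
2. *The set $\mathcal M$ is one $n$-sphere, and the mass of a small tubular neighborhood of $\mathcal M$ has lower limit at most $\delta$ and upper limit at least $1-\delta$.*

The underlying oscillation is already present when $D$ is constant.

**Theorem 3.2** (Constant noise). *For every $\delta\in(0,1/2)$, there are a positive definite quartic form $f$ on $\mathbb R^3$, a constant diagonal $D$ with $\|D-I\|\le\delta$, and points $x_\pm$ with the following property. The quasi-potential $V$ is a quartic form, and $c^\varepsilon=p^\varepsilon e^{V/\varepsilon}$ satisfies*

$$\liminf_{\varepsilon\to0}\frac{c^\varepsilon(x_+)}{c^\varepsilon(x_-)}\le\delta,\qquad \limsup_{\varepsilon\to0}\frac{c^\varepsilon(x_+)}{c^\varepsilon(x_-)}\ge\frac1\delta .$$

### 3.2 A Quartic Well with Spiralling Characteristics

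From now on we use the coordinates of Section 2.2. Write $r=|x|$, $\omega=x/r$ and $\theta=(\omega_1^2,\omega_2^2,\omega_3^2)$. The construction has a small parameter $\eta>0$, and constants $C$ never depend on $\eta$ or $\varepsilon$.

Put $\tilde\eta=3\eta+24\eta^3$ and

$$a=(e^{-2\eta},1,e^{2\eta}),\qquad s=(e^{-2\tilde\eta},1,e^{2\tilde\eta}),\qquad A_0=\operatorname{diag}a,\qquad S=\operatorname{diag}s .$$

Define

$$P(x)=\frac14\sum_{i,j}B_{ij}x_i^2x_j^2,\qquad B_{ij}=\frac{a_i+a_j}{s_i+s_j}.$$

**Lemma 3.1** (Explicit solution). *The triple $(f,A,V)=(P,A_0,r^4/4)$ solves (3). For this triple,*

$$b_i=r^2x_i\big((G\theta)_i+\langle a,\theta\rangle\big),\qquad F=r^2\langle\phi,\theta\rangle ,$$

*where $G$ is an antisymmetric matrix and*

$$G_{12},\,G_{23},\,G_{31}=16\eta^3+O(\eta^4),\qquad \phi=6\eta\,(-1,0,1)+O(\eta^2).$$

The matrix $G$ is the payoff matrix of a rock–paper–scissors game. Parametrize the orbits of $-b$ by $T=-\log r$. Then $d\omega/dT=\Omega_0(\omega)$ and $F\,dt=h_0(\omega)\,dT$, where

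$$\Omega_0(\omega)_i=-\frac{\omega_i(G\theta)_i}{\langle a,\theta\rangle},\qquad h_0(\omega)=\frac{\langle\phi,\theta\rangle}{\langle a,\theta\rangle}.$$

Let $\Phi_T$ be the flow of $\Omega_0$ on the unit sphere.

### 3.3 Oscillation of the Transport Integral

The direction of an escape path turns at speed $O(\eta^3)$, while $h_0$ varies by order $\eta$ over the sphere. The integral of $h_0$ along the path therefore makes large excursions. Fix the unit vectors

$$e_+=\frac{(1,1,1)}{\sqrt3},\qquad e_-=\frac{(19,-11,-29)}{21\sqrt3},\qquad\text{for which }\langle e_+,e_-\rangle=-\tfrac13 .$$

**Lemma 3.2** (Large recurrent swings). *Let $\omega_\pm=\omega_\pm(\eta)$ be unit vectors that tend to $e_\pm$ as $\eta\to0$, and put*

$$\Theta(T)=\int_0^T\big(h_0(\Phi_t\omega_-)-h_0(\Phi_t\omega_+)\big)\,dt .$$

*For small $\eta$, the function $\Theta$ is a difference of two continuous periodic functions, and*

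$$\limsup_{T\to\infty}\Theta(T)\ge\frac1{C\eta^2},\qquad \liminf_{T\to\infty}\Theta(T)\le-\frac1{C\eta^2}.$$

### 3.4 Attaching Two Deep Wells

We next attach a deeper well in each of the directions $e_\pm$. Let

$$g(x)=\tfrac{27}{32}\langle e_++e_-,x\rangle\langle e_+-e_-,x\rangle^2,\qquad V(x)=\tfrac14r^4-\tfrac19r^6g(x)+\tfrac{\beta}{30}r^{30},$$

where $\beta>0$ is a small absolute constant. In polar coordinates,

$$V=v(r)+\tfrac19r^9\big(1-g(\omega)\big),\qquad v(r)=\tfrac14r^4-\tfrac19r^9+\tfrac\beta{30}r^{30}. \tag{6}$$

The function $v$ has a local maximum at some $r_1>0$ and its global minimum at some $r_2>r_1$. Put $z_\pm=r_1e_\pm$, $m_\pm=r_2e_\pm$ and $v_1=v(r_1)$. We call $z_\pm$ and $m_\pm$ the *outer points*.

**Lemma 3.3** (Global model). *The critical points of $V$ are the origin, the nondegenerate saddles $z_\pm$, and the nondegenerate global minimizers $m_\pm$. Moreover, $\Delta V(z_\pm)<0$.*

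*For $\kappa\in\{0,1\}$ and small $\eta$, there are a polynomial $R$ of degree at most 29 and a symmetric rational matrix $E$ without real poles such that $f=V+R$ and $A=S+E$ satisfy (3) and the following.*

1. *The coefficients of $R$ are $O(\eta)$. Each derivative of $E$, including $E$ itself, is $O(\eta)$ uniformly on $\mathbb R^3$.*
2. *At the origin, $f=P+O(r^6)$ and $A=A_0+O(r^2)$.*
3. *At each outer point, $\nabla R$ vanishes to order five and $E$ vanishes to order four. Also $R(m_-)=\kappa\eta$, and $R=0$ at the other three outer points.*

### 3.5 From the Prefactor to the Stationary Mass

Since $V(m_+)=V(m_-)$, the prefactor decides how the mass is shared. It is transported from the origin along two spirals and then across the two saddles.

**Proposition 3.1** (Mass ratio). *For the model of Lemma 3.3, there are unit vectors $\omega_\pm(\eta)\to e_\pm$ such that the following holds for every small $\eta$. The measures $\mu^\varepsilon$ concentrate on $\{m_+,m_-\}$, and for small fixed balls $U_\pm$ centered at $m_\pm$,*

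$$\limsup_{\varepsilon\to0}\left|\log\frac{\mu^\varepsilon(U_+)}{\mu^\varepsilon(U_-)}-\Theta\Big(\tfrac14\log\tfrac1\varepsilon\Big)\right|\le C .$$

The error bound is independent of $\eta$, whereas the swings of $\Theta$ are at least of order $\eta^{-2}$. This comparison proves Theorem 3.1.

## 4 Discussion: A Length-Scale Picture

The mechanism has an informal description in terms of the distance from the origin.

**The scale $\varepsilon^{1/4}$.** Here noise and drift are comparable, and the prefactor has about the same size in every direction.

**Intermediate scales.** An escape path must cross about $\frac14\log(1/\varepsilon)$ logarithmic units of distance, turning as it goes. Each full revolution changes $\log c^\varepsilon$ by the same amount per unit of $\log r$ on both paths. The last incomplete revolution contributes an amount that depends on the path and on $\varepsilon$.

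**The scale 1.** The two paths reach the saddles with different accumulated weights. Zero net flux across each saddle passes these weights to the deep wells.

The result has limitations. It concerns the diffusion and not the discrete algorithm. One revolution changes $\log(1/\varepsilon)$ by at least order $\eta^{-3}$, so the example obstructs general limit theorems rather than predicting behavior at practical stepsizes. We have not proved non-convergence of $\mu^\varepsilon$ for constant $D$. Nor do we decide whether it can occur for analytic data in dimension two, or when all local minimizers form one connected set.

## 5 Conclusion

Formula (2) has no extension to all polynomial losses with analytic, uniformly elliptic noise, because there may be no limit to describe. One degenerate local minimum, carrying no limiting mass, can prevent convergence under an arbitrarily small state-dependent departure from isotropy. A general theory of minima selection must either restrict the landscape away from the global minimizers or allow the answer to oscillate with the logarithm of the stepsize.

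## References

Hwang, C.-R. (1980). "Laplace's method revisited: weak convergence of probability measures". *Ann. Probab.* 8.

Sheu, S.-J. (1986). "Asymptotic behavior of the invariant density of a diffusion Markov process with small diffusion". *SIAM J. Math. Anal.* 17.

Day, M. V. (1996). "Exit cycling for the van der Pol oscillator and quasipotential calculations". *J. Dynam. Differential Equations* 8.

Maier, R. S. and D. L. Stein (1996). "Oscillatory behavior of the rate of escape through an unstable limit cycle". *Phys. Rev. Lett.* 77.

Hofbauer, J. and K. Sigmund (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Bovier, A., M. Eckhoff, V. Gayrard, and M. Klein (2004). "Metastability in reversible diffusion processes I". *J. Eur. Math. Soc.* 6.

van Enter, A. C. D. and W. M. Ruszel (2007). "Chaotic temperature dependence at zero temperature". *J. Stat. Phys.* 127.

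Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Freidlin, M. I. and A. D. Wentzell (2012). *Random Perturbations of Dynamical Systems*. Springer.

Coronel, D. and J. Rivera-Letelier (2015). "Sensitive dependence of Gibbs measures at low temperatures". *J. Stat. Phys.* 160.

Bouchet, F. and J. Reygner (2016). "Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes". *Ann. Henri Poincaré* 17.

Li, Z., T. Wang, and S. Arora (2022). "What happens after SGD reaches zero loss? A mathematical framework". *ICLR*.

Azizian, W., F. Iutzeler, J. Malick, and P. Mertikopoulos (2024). "What is the long-run distribution of stochastic gradient descent? A large deviations analysis". *ICML*.

Criscitiello, C., Q. Rebjock, and N. Boumal (2025). "If a smooth function is globally PŁ and coercive, then it has a unique minimizer". Online note.

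Le Peutrec, D., L. Michel, and B. Nectoux (2025). "Eyring–Kramers formula for the mean exit time of non-Gibbsian elliptic processes: the non characteristic boundary case". arXiv:2509.17678.

Nectoux, B. (2026). "The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential". arXiv:2612.22087.

Wang, Y. and L. Zhu (2026). "Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing". arXiv:2612.04186.

Li, X., Z. Shen, Y.-P. Hsieh, and N. He. "Minima selection in stochastic optimization: a long-time, small-stepsize perspective". Preprint.

## A Construction of the Model

### A.1 Proof of Lemma 3.1

We have $\partial_iP=x_i\sum_jB_{ij}x_j^2$. Symmetrizing in $i$ and $j$ gives

$$\langle S\nabla P,x\rangle=\tfrac12\sum_{i,j}(a_i+a_j)x_i^2x_j^2=r^2\langle A_0x,x\rangle . \tag{7}$$

Since $\nabla(r^4/4)=r^2x$, this proves (3). Direct differentiation, with $s_jB_{jj}=a_j$, gives

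$$b_i=x_i\sum_j(2a_i-s_iB_{ij})x_j^2,\qquad F=\sum_{i,j}(a_i-s_iB_{ij})x_j^2 .$$

The stated formulas follow with $G_{ij}=2a_i-a_j-s_iB_{ij}$ and $\phi_j=\sum_i(G_{ij}+a_j-a_i)$.

Rearranging, and writing $k=i-j$,

$$G_{ij}=\frac{a_i+a_j}2\left(3\,\frac{a_i-a_j}{a_i+a_j}-\frac{s_i-s_j}{s_i+s_j}\right)=\frac{a_i+a_j}2\big(3\tanh k\eta-\tanh k\tilde\eta\big).$$

Thus $G$ is antisymmetric, and $G_{ij}=8k(k^2-3)\eta^3+O(\eta^4)$. Taking $k=-1$ and $k=2$ gives the three stated entries. The expansion of $\phi$ follows. □

### A.2 Proof of Lemma 3.2

In the time variable $t'$ defined by $dT=\langle a,\theta\rangle\,dt'$, the flow becomes

$$\frac{d\theta_i}{dt'}=-2\theta_i(G\theta)_i .$$

We recall the classical analysis of this replicator equation (Hofbauer and Sigmund 1998). The kernel of $G$ is spanned by the positive probability vector $\pi\propto(G_{23},G_{31},G_{12})$. The function $\sum_i\pi_i\log\theta_i$ is conserved. It is strictly concave and tends to $-\infty$ at the boundary of the simplex. Since $\pi$ is the only interior equilibrium, every other interior orbit is periodic.

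Averaging $d\log\theta_i/dt'$ over a period shows that the mean of $\theta$ lies in $\ker G$, so it equals $\pi$. Hence the mean of $h_0$ with respect to $T$ is

$$\bar h=\langle\phi,\pi\rangle/\langle a,\pi\rangle$$

on every interior orbit, including the equilibrium. No coordinate of $e_\pm$ vanishes, so both orbits in the lemma are interior. Each function $\int_0^T(h_0(\Phi_t\omega_\pm)-\bar h)\,dt$ is therefore periodic.

Next, $h_0=6\eta(\theta_3-\theta_1)+O(\eta^2)$, and $\theta_3-\theta_1$ takes different values at $e_+$ and $e_-$. Thus

$$\Theta(0)=0,\qquad |\Theta'(0)|\ge\eta/C,\qquad |\Theta''|\le\|\nabla h_0\|_\infty\cdot2\|\Omega_0\|_\infty\le C\eta^4 .$$

For a small absolute constant $t_0$, the values $\Theta(\pm t_0\eta^{-3})$ have opposite signs and modulus at least $1/(C\eta^2)$.

By Dirichlet's approximation theorem, there are $T_k\to\infty$ whose distances to integer multiples of both periods tend to zero. Then $\Theta(T+T_k)\to\Theta(T)$ for every $T\in\mathbb R$, so both values are approached as $T\to+\infty$. □

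### A.3 Proof of Lemma 3.3

**Critical points.** In suitable orthonormal coordinates, $g=\frac{3\sqrt3}2y_1y_2^2$. The only critical points of $g$ on the unit sphere with $g>0$ are $(1/\sqrt3,\pm\sqrt{2/3},0)=e_\pm$. There $g=1$, and the spherical Hessian has eigenvalues $-6$ and $-3$.

A nonzero critical point of $V$ requires $\omega$ to be critical for $g$ and $1-g(\omega)r^5+\beta r^{26}=0$. Hence $\omega=e_\pm$ and $v'(r)=0$. For small $\beta$ the function $v$ takes negative values, so Descartes' rule shows that $v'$ has exactly two positive roots $r_1<r_2$, both simple. Formula (6) gives the types of the critical points. As $\beta\to0$, we have $r_1\to1$ and $\Delta V(z_\pm)=v''(r_1)+r_1^7\to-4$. Fix $\beta$ small enough that this quantity is negative.

**The loss.** Label the outer points $x_1,\dots,x_4$ and put $x_0=0$. Let $R_4=P-r^4/4$ and $E_0=A_0-S$, both of which have coefficients $O(\eta)$. Set

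$$R=R_4+r^6\sum_{j=1}^4q_j\prod_{1\le i\le4,\ i\ne j}|x-x_i|^6,\qquad \deg q_j\le5 .$$

There is a unique choice of $q_j$ that makes the degree-five Taylor polynomial of $R$ at $x_j$ equal to the prescribed constant. Then $\deg R\le29$, and its coefficients are $O(\eta)$.

Equation (3) is now equivalent to

$$\langle E\nabla V,\nabla V\rangle=N,\qquad N:=\langle S\nabla R,\nabla V\rangle .$$

The polynomial $N$ has degree at most 57 and vanishes to order six at each outer point.

**Local division.** For $j=0,\dots,4$, we find a polynomial $w_j\ge0$ with $w_j(x_j)>0$ and a symmetric polynomial matrix $N_j$ such that

$$\langle N_j\nabla V,\nabla V\rangle=w_jN . \tag{8}$$

At an outer point, Taylor's formula gives $\nabla V=M_j(x-x_j)$ and $N=\langle N_j'(x-x_j),x-x_j\rangle$. Here $M_j$ and $N'_j$ are polynomial matrices, $M_j(x_j)$ is invertible, and $N_j'$ is symmetric and vanishes to order four at $x_j$. Take

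$$w_j=(\det M_j)^2,\qquad N_j=\operatorname{adj}(M_j)^\intercal N_j'\operatorname{adj}(M_j).$$

For the origin, write $V=r^4/4+r^6q$ with $q$ a polynomial. Then

$$\nabla V=r^2(1+6r^2q)\,x+r^6\nabla q ,$$

so $w_0=|\nabla V|^2/r^6$ is a polynomial with $w_0(0)=1$. By (7), $\langle S\nabla R_4,x\rangle=r^2\langle E_0x,x\rangle$. Also $\nabla(R-R_4)$ is divisible by $r^4$. Hence $N$ and $\langle E_0\nabla V,\nabla V\rangle$ are both congruent to $r^4\langle E_0x,x\rangle$ modulo the polynomial $r^6$. Their difference vanishes to order eight at the origin. The polynomial matrix

$$N_0=w_0E_0+r^{-6}\big(N-\langle E_0\nabla V,\nabla V\rangle\big)I$$

therefore satisfies (8), and $N_0/w_0=E_0+O(r^2)$.

**Patching.** Let $\Pi_j=\prod_{0\le i\le4,\ i\ne j}|x-x_i|^4$. For a large fixed integer $k$, define

$$E=\frac{\sum_j\Pi_jN_j+|\nabla V|^{2k-2}N\,I}{\sum_j\Pi_jw_j+|\nabla V|^{2k}} .$$

By (8), $\langle E\nabla V,\nabla V\rangle=N$. The denominator is positive and independent of $\eta$, and its leading homogeneous part is a positive multiple of $r^{58k}$. The numerator has degree at most $58k$ and coefficients $O(\eta)$. This proves item 1. Near $x_j$ we have $E=N_j/w_j+O(|x-x_j|^4)$, which gives items 2 and 3. □

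## B Proofs of the Main Results

Until Section B.6 we work with the model of Lemma 3.3. We choose, in this order, a small radius $r_0$, a large constant $K$, a small $\eta$, and a small $\varepsilon$. We write $u\asymp u'$ if $C^{-1}u'\le u\le Cu'$. The symbol $O(\varepsilon^\infty)$ denotes a quantity smaller than every power of $\varepsilon$, for fixed $\eta$.

Choose $r_0<\min(1,r_1)/2$ so that $\langle b,x\rangle\ge r^4/2$ for $r\le2r_0$ and $\max_{r=r_0}V<\min_{r=2r_0}V$. Since

$$F=E:\nabla^2V-S:\nabla^2R+2\langle\operatorname{div}E,\nabla V\rangle ,$$

Lemma 3.3 gives

$$|F_\varepsilon|\le C\eta(r^2+\varepsilon)\quad(r\le r_0),\qquad |F_\varepsilon|\le C\eta|\nabla V|^2\quad(r\ge r_0). \tag{9}$$

### B.1 A Feynman–Kac Representation

By (3), $Le^V\le C-e^V$ for small $\varepsilon$. The standard Lyapunov criterion shows that the diffusion is non-explosive and positive recurrent. It has a unique invariant probability measure, with a smooth positive density and $\int e^Vd\mu^\varepsilon\le C$.

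Put $r_\varepsilon=K\varepsilon^{1/4}$ and define the *cores*

$$\mathcal K_0=\{r\le r_\varepsilon\},\qquad \mathcal K_\pm=\{|x-m_\pm|\le K\sqrt\varepsilon\}.$$

Let $\alpha_0=c^\varepsilon(0)$ and $\alpha_\pm=c^\varepsilon(m_\pm)$, and let $\alpha_*$ be the largest of the three. Rescale each core to unit size. After division by a scalar, (4) is uniformly elliptic with uniformly bounded coefficients on the doubled ball. Harnack's inequality gives

$$c^\varepsilon\asymp\alpha_i\quad\text{on }\mathcal K_i,\qquad i\in\{0,+,-\}. \tag{10}$$

We write $u\approx u'$ when

$$C^{-1}u'-O(\varepsilon^\infty)\alpha_*\le u\le Cu'+O(\varepsilon^\infty)\alpha_* .$$

Let $Y$ be the diffusion with generator $\tilde L$. Let $\tau$ be its hitting time of the union of the cores, and let $\sigma\le\tau$ be its hitting time of $\mathcal K_+\cup\mathcal K_-\cup\{r\le r_0\}$. Put

$$Z_t=\exp\Big(-\int_0^tF_\varepsilon(Y)\Big),\qquad \Lambda_t=\exp\Big(\int_0^t|F_\varepsilon(Y)|\Big).$$

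**Lemma B.1.** *The time $\tau$ is almost surely finite, and the following hold.*

1. *For $\rho>0$, $\ \mathbb P_x\big(\sup_{t\le\tau}V(Y_t)\ge V(x)+\rho\big)\le e^{-\rho/(C\varepsilon)}$.*
2. *$\mathbb E_x\Lambda_\sigma^2\le Ce^{V(x)}$ and $\mathbb E_x\sigma\le C(V(x)-\min V)/\varepsilon$.*
3. *$\mathbb E_x\Lambda_\tau^2\le C\varepsilon^{-1/4}e^{V(x)}$.*
4. *For every stopping time $\tau'\le\tau$, $\ c^\varepsilon(x)=\mathbb E_x[Z_{\tau'}c^\varepsilon(Y_{\tau'})]$.*

*Proof.* We have

$$\tilde LV=-|\nabla V|_A^2+\varepsilon\big(A:\nabla^2V+2\langle\operatorname{div}A,\nabla V\rangle\big).$$

The bracket is $O(r^2)$ near the origin, bounded near $m_\pm$, and $o(|\nabla V|^2)$ at infinity. Near $z_\pm$ it is at most $-1/C$, because $\Delta V(z_\pm)<0$. For large $K$, it follows that outside the cores

$$\tilde LV\le-C^{-1}\big(|\nabla V|^2+\varepsilon\mathbf 1_{r\ge r_0}\big).$$

This gives $\tau<\infty$ and the bound on $\mathbb E_x\sigma$. It also makes $e^{V(Y_t)/(C\varepsilon)}$ a supermartingale up to $\tau$ for large $C$, which proves item 1. By (9), $\tilde Le^V\le-2|F_\varepsilon|e^V$ outside the cores when $r\ge r_0$. This completes item 2.

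For item 3, let $\Psi=V+\lambda_0(r)$. Here $\lambda_0$ is smooth and nondecreasing, equals $\log r$ for $r\le r_0$, and is constant for $r\ge2r_0$. For $r_\varepsilon\le r\le r_0$,

$$e^{-\Psi}\tilde Le^\Psi\le-r^2/2+C\varepsilon r^{-2}\le-r^2/4\le-2|F_\varepsilon| .$$

For $r_0\le r\le2r_0$, we have $\langle b,\nabla\lambda_0\rangle\ge0$, and the other new terms are $O(\varepsilon)$. Thus $\tilde Le^\Psi\le-2|F_\varepsilon|e^\Psi$ everywhere outside the cores. Since $e^\Psi\ge\varepsilon^{1/4}/C$ there, item 3 follows.

Finally, $Z_tc^\varepsilon(Y_t)$ is a positive local martingale by (4). The associated Doob transform has generator $u\mapsto(\tilde L-F_\varepsilon)(c^\varepsilon u)/c^\varepsilon$, which is the adjoint of $L$ in $L^2(\mu^\varepsilon)$. It is therefore the time reversal of the stationary diffusion, and is recurrent. By Girsanov's theorem, $\mathbb E_x[Z_\tau c^\varepsilon(Y_\tau)]/c^\varepsilon(x)$ is the probability that this reversed process hits a core, which is one. The martingale stopped at $\tau$ is thus uniformly integrable, proving item 4. □

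Together with (10), the lemma gives the global bound

$$c^\varepsilon(x)\le C\varepsilon^{-1/8}\alpha_*e^{V(x)/2}. \tag{11}$$

We will use two consequences of Cauchy–Schwarz, for starting points in a fixed bounded set.

- **(a)** If $Y_{\tau'}$ stays in a fixed bounded set, or $\tau'=\tau$, an event of probability $O(\varepsilon^\infty)$ contributes $O(\varepsilon^\infty)\alpha_*$ to the expectation in item 4.
- **(b)** If $\tau'\le\sigma$ and $\mathbb P_x(\mathcal E)\ge1/2$, then $\mathbb E_x[Z_{\tau'};\mathcal E]\asymp1$. The lower bound follows from $\mathbb P_x(\mathcal E)^2\le\mathbb E_x[Z_{\tau'};\mathcal E]\,\mathbb E_x\Lambda_\sigma$.

### B.2 The Prefactor in the Quartic Well

On $0<r\le2r_0$, the functions $b/r^3$ and $F/r^2$ are smooth in $(r,\omega)$ up to $r=0$. Along orbits of $-b$, we have $d\omega/dT=\Omega(T,\omega)$ and $F\,dt=h(T,\omega)\,dT$. By Lemma 3.3,

$$\Omega=\Omega_0+O(e^{-2T}),\qquad h=h_0+O(\eta e^{-2T}), \tag{12}$$

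and these estimates persist under differentiation. Since $\|\Omega_0\|_{C^2}=O(\eta^3)$, Gronwall's inequality bounds the first two derivatives of the angular flow from $T$ to $T'\ge T$ by $Ce^{(T'-T)/20}$. The same bound holds for $\Phi_{\pm(T'-T)}$.

For $r_\varepsilon\le r\le2r_0$, let $\psi(x)$ be the integral of $F\,dt$ along the orbit of $-b$ from $x$ to $\partial\mathcal K_0$. Then $\langle b,\nabla\psi\rangle=F$, and $\psi=0$ on $\partial\mathcal K_0$. With $\zeta=r_\varepsilon/r\in(0,1]$,

$$|\psi|\le C\eta\log(1/\varepsilon),\qquad r|\nabla\psi|+r^2|\nabla^2\psi|\le C\zeta^{-1/10}, \tag{13}$$

where $C$ is independent of $K$. The angular derivatives are bounded by differentiating $\int h\,dT$. The radial derivatives then follow from $\partial_T\psi=-h-\langle\Omega,\nabla_\omega\psi\rangle$.

**Lemma B.2.** *For $|x|=r_0$, we have $c^\varepsilon(x)\approx\alpha_0e^{-\psi(x)}$.*

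*Proof.* Let $u_\pm=e^{-\psi\pm\zeta}$. By (13),

$$\frac{(\tilde L-F_\varepsilon)u_\pm}{u_\pm}=\pm\zeta\,\frac{\langle b,x\rangle}{r^2}+O\big(\varepsilon r^{-2}\zeta^{-1/5}\big).$$

The first term has modulus at least $r^2\zeta/2$. Since $\varepsilon=K^{-4}r^4\zeta^4$, the error is at most $CK^{-4}r^2\zeta$. For large $K$, the process $Z_tu_+(Y_t)$ is therefore a submartingale, and $Z_tu_-(Y_t)$ is a supermartingale, until the exit time $\tau'$ from $\{r_\varepsilon<r<2r_0\}$. Lemma B.1(3) justifies optional stopping, and gives

$$\mathbb E_x\big[Z_{\tau'}e^{-\psi(Y_{\tau'})}\big]\asymp e^{-\psi(x)} .$$

By Lemma B.1(1), exit through $r=2r_0$ has exponentially small probability. Since $\varepsilon\le e^{-\psi}\le1/\varepsilon$, that event is negligible, so $\mathbb E_x[Z_{\tau'};Y_{\tau'}\in\mathcal K_0]\asymp e^{-\psi(x)}$. Now apply Lemma B.1(4), (10) and (a). □

### B.3 The Two Escape Paths

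Fix $r_3\in(r_1,r_2)$. At $\eta=0$ we have $b=\nabla V$, and the segment $\{re_\pm:r_0\le r\le r_3\}$ lies in the unstable manifold of $z_\pm$ for $-b$. Compact pieces of the unstable manifold of a hyperbolic equilibrium depend continuously on the vector field in the $C^1$ topology. For small $\eta$, this piece is therefore a smooth curve $r\mapsto r\gamma_\pm(r)$, with $\gamma_\pm(r_1)=e_\pm$ and $\gamma_\pm\to e_\pm$ in $C^1$ as $\eta\to0$. Extend it to $0<r<r_0$ by the flow, and put

$$\psi_\pm=\psi\big(r_0\gamma_\pm(r_0)\big),\qquad \alpha'_\pm=\alpha_0e^{-\psi_\pm}.$$

**Lemma B.3.** *There are unit vectors $\omega_\pm(\eta)\to e_\pm$ such that*

$$\Big|\psi_--\psi_+-\Theta\big(\tfrac14\log\tfrac1\varepsilon\big)\Big|\le C .$$

*Proof.* By (12), the derivative of $T\mapsto\Phi_{-T}(\gamma_\pm(e^{-T}))$ is $O(e^{-2T+T/20})$, uniformly in $\eta$. This curve thus has a limit $\omega_\pm$, and

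$$|\gamma_\pm(e^{-T})-\Phi_T\omega_\pm|\le Ce^{-T}.$$

For fixed $T$, as $\eta\to0$, we have $\gamma_\pm(e^{-T})\to e_\pm$ and $\Phi_T\to\mathrm{id}$. Hence $\omega_\pm\to e_\pm$. Using (12) again,

$$\psi_\pm=\int_0^{-\log r_\varepsilon}h_0(\Phi_T\omega_\pm)\,dT+O(1).$$

The upper limit differs from $\frac14\log(1/\varepsilon)$ by $\log K$, and $h_0$ is bounded. □

### B.4 The Prefactor on Both Sides of a Saddle

Let $\Sigma_\pm$ be the component of $\{g>0\}$ on the unit sphere that contains $e_\pm$. Put $\mathcal O_\pm=\{r>r_1,\ \omega\in\Sigma_\pm\}$. By (6), $V\ge v_1$ on the sphere $r=r_1$. Moreover, $V$ increases with $r$ in directions where $g=0$. Hence $V\ge v_1$ on $\partial\mathcal O_\pm$.

**Lemma B.4.**

1. *If $x\in\mathcal O_\pm$ and $V(x)\le v_1-\varepsilon^{9/10}$, then $c^\varepsilon(x)\approx\alpha_\pm$.*
2. *If $|x-z_\pm|\le\varepsilon^{3/8}$, then $c^\varepsilon(x)\le C(\alpha_\pm+\alpha'_\pm)+O(\varepsilon^\infty)\alpha_*$.*
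3. *If $|x-z_\pm|\le\varepsilon^{3/8}$, $r<r_1$ and $V(x)\le v_1-\varepsilon^{9/10}$, then $c^\varepsilon(x)\approx\alpha'_\pm$.*

*Proof.* In item 1, Lemma B.1(1) shows that $Y$ stays in $\mathcal O_\pm$ until $\tau$, except with probability $O(\varepsilon^\infty)$. On that event $\tau=\sigma$ and $Y_\tau\in\mathcal K_\pm$. Apply Lemma B.1(4), (10), (a) and (b).

For the other items, let $n(x)$ be the orthogonal projection of $\omega-\gamma_\pm(r)$ onto $e_\pm^\perp$. Then $(r,n)$ are coordinates near the curve. The $n$-component of $-b$ vanishes at $n=0$. For small $\eta$ and $|n|$, its derivative in $n$ is uniformly close to $r^7/9$ times the spherical Hessian of $g$ at $e_\pm$, which is negative definite. For each integer $k\ge1$, it follows that

$$\tilde L|n|^{2k}\le-C^{-1}|n|^{2k}+C_{k,\eta}\,\varepsilon|n|^{2k-2}\le C'_{k,\eta}\,\varepsilon^k .$$

Let $\tau'\le\sigma$ be the exit time from the tube $\{r_0<r<r_3,\ |n|<\varepsilon^{1/3}\}$ around the curve. Initially $|n|\le C\varepsilon^{3/8}$, and $\mathbb E_x\tau'\le C/\varepsilon$. Dynkin's formula and Markov's inequality give

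$$\mathbb P_x\big(|n(Y_{\tau'})|=\varepsilon^{1/3}\big)\le C''_{k,\eta}\,\varepsilon^{-2k/3}\big(\varepsilon^{3k/4}+\varepsilon^{k-1}\big).$$

Since $k$ is arbitrary, $Y$ leaves through one of the two ends except with probability $O(\varepsilon^\infty)$.

On the end $r=r_3$, item 1 gives $c^\varepsilon\approx\alpha_\pm$. On the end $r=r_0$, (13) gives $|\psi-\psi_\pm|\le C\varepsilon^{1/3-1/40}$, so Lemma B.2 gives $c^\varepsilon\approx\alpha'_\pm$. Lemma B.1(4), with (a) and (b), proves item 2.

Under the hypotheses of item 3, Lemma B.1(1) shows that $Y$ reaches $r=r_1$ before $\tau$ with probability $O(\varepsilon^\infty)$. Only the inner end then contributes, and item 3 follows. □

### B.5 Flux Balance

**Lemma B.5.** *We have $\alpha_\pm\approx\alpha'_\pm$.*

*Proof.* Fix a sign and drop it from the notation. Let $H=\nabla^2V(z)$. At $\eta=0$, the vector $e$ is an eigenvector of $H$ for its simple negative eigenvalue. For small $\eta$, there are therefore $\nu\asymp1$ and $u=e+w/r_1$, with $w\perp e$ and $|w|\le C\eta$, such that $HSu=-\nu u$. Put

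$$\xi(x)=r-r_1+\langle w,\omega\rangle,\qquad \lambda=\nu/\langle Su,u\rangle ,$$

so that $\xi(z)=0$ and $\nabla\xi(z)=u$.

The matrix $H+\lambda uu^\intercal$ annihilates $Su$, and its other two eigenvalues are positive by continuity from $\eta=0$. Let $y$ be the orthogonal projection of $x-z$ onto $(Su)^\perp$. Then $(\xi,y)$ are coordinates near $z$. For a quadratic form $Q(y)\asymp|y|^2$,

$$V+\tfrac\lambda2\xi^2=v_1+Q(y)+O(|x-z|^3),\qquad \langle S\nabla f,\nabla\xi\rangle=-\nu\xi+O(|x-z|^2). \tag{14}$$

*The test function.* Let $\ell=\varepsilon^{2/5}$. Choose a smooth even function $\vartheta$ that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Define

$$\chi_1(\xi)=\int_{-\infty}^\xi e^{-\lambda t^2/(2\varepsilon)}\vartheta(t/\ell)\,dt .$$

Let $\chi_2$ be a smooth function on the sphere, supported in $\Sigma$ and equal to 1 on $\Sigma\cap\{g\ge g_0\}$. Here $g_0>0$ is so small that $V$ increases with $r$ in directions where $g\le g_0$.

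The function $\chi=\chi_1(\xi)\chi_2(\omega)$ is smooth and bounded, with bounded derivatives. Since $\mu^\varepsilon$ has all polynomial moments, $\int L\chi\,d\mu^\varepsilon=0$.

*Negligible regions.* Terms in which $\chi_2$ is differentiated are supported where $r\ge r_1-C\eta$ and $g\le g_0$. There $V\ge v_1+1/C$. The remaining term, $\chi_2L[\chi_1(\xi)]$, is supported in $\{|\xi|\le2\ell,\ \omega\in\Sigma\}$ and carries the factor $e^{-\lambda\xi^2/(2\varepsilon)}$.

On this set, (6) gives $V\ge v_1+1/C$ outside a fixed small neighborhood of $z$. Inside that neighborhood, (14) gives

$$V+\tfrac\lambda2\xi^2\ge v_1+|y|^2/C-C\ell^3 .$$

By (11), everything outside the box

$$\mathcal B=\{|\xi|\le2\ell,\ |y|\le\varepsilon^{9/20}\}$$

contributes $O(\varepsilon^\infty)\alpha_*e^{-v_1/\varepsilon}$ to $\int L\chi\,d\mu^\varepsilon$.

*The box.* On $\mathcal B$ we have $|x-z|\le C\ell$ and $\chi_2=1$. Also $\lambda|\nabla\xi|_A^2=\nu+O(\ell)$, so the terms linear in $\xi$ cancel by (14):

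$$L\chi=e^{-\lambda\xi^2/(2\varepsilon)}\Big(\frac\varepsilon\ell\,\vartheta'(\xi/\ell)\,|\nabla\xi|_A^2+O(\ell^2)\Big).$$

Since $\ell^3/\varepsilon=\varepsilon^{1/5}$, we obtain

$$\int_{\mathcal B}\Big(\frac\varepsilon\ell\,\vartheta'(\xi/\ell)\,|\nabla\xi|_A^2+O(\ell^2)\Big)\,c^\varepsilon\,e^{-Q(y)/\varepsilon+o(1)}\,dx=O(\varepsilon^\infty)\alpha_* . \tag{15}$$

Where $\vartheta'(\xi/\ell)\ne0$, we have $|\xi|\ge\ell$. There $r-r_1$ has the sign of $\xi$, and

$$V\le v_1-\tfrac\lambda2\ell^2+C\varepsilon^{9/10}\le v_1-\varepsilon^{9/10}.$$

Lemma B.4 therefore gives $c^\varepsilon\approx\alpha'_\pm$ where $\vartheta'>0$, and $c^\varepsilon\approx\alpha_\pm$ where $\vartheta'<0$.

The Gaussian integral in $y$ is comparable to $\varepsilon$, and $\ell^{-1}|\vartheta'(\xi/\ell)|$ integrates to one on each side. After dividing (15) by $\varepsilon^2$, its positive and negative main terms are $\approx\alpha'_\pm$ and $\approx\alpha_\pm$ in modulus. By Lemma B.4(2), the $O(\ell^2)$ term contributes at most

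$$C\varepsilon^{1/5}(\alpha_\pm+\alpha'_\pm)+O(\varepsilon^\infty)\alpha_* .$$

Absorbing the first part into the main terms proves the lemma. □

### B.6 Completion of the Proofs

*Proof of Proposition 3.1.* By (13), $\varepsilon\le e^{-\psi_\pm}\le1/\varepsilon$. Lemma B.5 gives $\alpha_*\le C\alpha_0/\varepsilon+O(\varepsilon^\infty)\alpha_*$, and hence $\alpha_*\le C\alpha_0/\varepsilon$. The additive errors are therefore negligible, and

$$\alpha_\pm\asymp\alpha_0e^{-\psi_\pm},\qquad \alpha_\pm\ge\varepsilon^2\alpha_*/C .$$

Lemma B.4(1) now gives $c^\varepsilon\asymp\alpha_\pm$ on small fixed balls $U_\pm$. By Laplace's method,

$$\mu^\varepsilon(U_\pm)\asymp\alpha_\pm\,\varepsilon^{3/2}e^{-\min V/\varepsilon}.$$

By (11), the mass outside any neighborhood of $\{m_+,m_-\}$ is exponentially smaller. Thus

$$\log\frac{\mu^\varepsilon(U_+)}{\mu^\varepsilon(U_-)}=\psi_--\psi_++O(1),$$

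and Lemma B.3 finishes the proof. □

*Proof of Theorem 3.1.* The polynomial $f=V+R$ has degree 30 and is coercive. By (3), $\nabla f\ne0$ wherever $\nabla V\ne0$. Lemma 3.3 shows that the five critical points of $V$ are critical for $f$, with the stated types.

We have $f(m_+)=v(r_2)<0=f(0)$ and $f(m_-)=v(r_2)+\kappa\eta$. The choices $\kappa=0$ and $\kappa=1$ give the two possibilities for $\arg\min f$. In the original coordinates, $D-I=S^{-1/2}ES^{-1/2}=O(\eta)$.

By Proposition 3.1 and Lemma 3.2, the logarithm of the mass ratio has upper limit at least $\eta^{-2}/C-C$ and lower limit at most $-\eta^{-2}/C+C$. Take $\eta$ small in terms of $\delta$. □

*Proof of Corollary 3.1.* On $\mathbb R^3\times\mathbb R^{n+1}$, take the loss $f(x)+\frac14(|w|^2-1)^2$ and the noise matrix $D\oplus I$. The invariant measure is the product of $\mu^\varepsilon$ and a Gibbs measure that concentrates on the unit sphere.

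The choices $\kappa=0$ and $\kappa=1$ give two spheres and one sphere of global minimizers, respectively, and (H2) holds. By (5) and its analogue in $w$, the quasi-potential near $\mathcal M$ is the polynomial $V-\min V+\frac14(|w|^2-1)^2$. Thus (H3) holds.

The statements about mass follow from Theorem 3.1. For $\kappa=0$, the WKB ansatz would make the ratio of the masses near the two spheres converge by Laplace's method, so it fails. □

*Proof of Theorem 3.2.* Use $(f,A,V)=(P,A_0,r^4/4)$. All orbits of $-b$ tend to the origin, so (5) identifies $V$ with the quasi-potential.

The bounds (9) hold for this triple. The proofs of Lemmas B.1 and B.2 apply with the single core $\mathcal K_0$, so that $\alpha_*=\alpha_0$, and with $\Omega=\Omega_0$ and $h=h_0$. Take $x_\pm=r_0e_\pm$ and $\omega_\pm=e_\pm$. Lemma B.2 gives

$$\log\frac{c^\varepsilon(x_+)}{c^\varepsilon(x_-)}=\Theta\Big(\log\frac{r_0}{r_\varepsilon}\Big)+O(1),$$

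with a constant independent of $\eta$. Apply Lemma 3.2, take $\eta$ small, and return to the original coordinates, where $D=S^{-1}A_0$. □
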